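# High-Dimensional Time Series Clustering: The Price of Nonparametric Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $p$ time series of length $T$ is to be divided into groups that are mutually uncorrelated and internally well connected by their cross-covariances. Each series has its own unknown deterministic trend, whose differences of a fixed order have root mean square at most $\delta$. Consider geometrically mixing Gaussian errors with well-conditioned spectra, boundedly many large groups, and diffuse links. For small $\delta$ and $\log T\le p\lesssim T^2/\log^2T$, three regimes occur. The groups can be recovered exactly when $p\lesssim\delta^{-4}$. The minimax error has order $\delta^4$ when $\delta^{-4}\lesssim p\lesssim T\delta^{-4}$. When $p\gg T\delta^{-4}$, no procedure beats guessing in the worst case. One polynomial-time procedure attains the upper bounds without knowing $\delta$ or the number of groups. Its first stage needs only a concentration property in place of normality, and allows arbitrary group sizes and non-diffuse links. It is consistent when $p+T=o(\min\{T^2,T\delta^{-4}\})$, and this order cannot be improved.

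## Introduction

Large panels of time series, such as the meter readings of thousands of households, are often summarized by sorting them into groups. A natural criterion is dependence: series that move together, or that help to predict one another, belong to the same group. The theory of such methods is mostly written for stationary data, while observed series have trends. The usual remedy is to remove the trends one at a time and to cluster what is left.

Feo (2021) argues that trends must be examined before any cluster analysis. As a preparation for clustering, that thesis sorts $p=o(T^{1/2}/\log T)$ independent series by type of trend, and it leaves open how far the dimension can be raised. Behind this programme lies a more basic question. *When every series has an unknown nonparametric trend, how many series can be clustered, and how accurately?*

This paper answers the question for clustering by dependence. The answer involves one feature of the trends, the root mean square $\delta$ of their differences of a fixed order. For first differences, $\delta$ is the size of the discrete first derivative. A trend of Hölder smoothness $\beta$ has $\delta\lesssim T^{-\beta}$. A trend with unit level shifts at a fraction $f$ of the dates has $\delta^2\lesssim f$.

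Suppose that the errors are Gaussian and geometrically mixing, with well-conditioned spectra. Suppose also that there are boundedly many large, well-connected groups, and that the links of each series are spread over many others. Let $\delta\le c$ and $\log T\le p\le cT^2/\log^2T$. Measure the error by one minus the Rand index. The minimax behaviour over this class is as follows.

| Number of series | Best achievable result |
|---|---|
| $p\le c\delta^{-4}$ | exact recovery |
| $C\delta^{-4}\le p\le cT\delta^{-4}$ | error of order $\delta^4$ |
| $p\ge CT\delta^{-4}$ | error at least $1/4$, tending to the guessing value $1/2$ as $p\delta^4/T\to\infty$ |

Thus the error stays small over a range of $p$ that spans a factor of $T$. It then rises to a constant while $p$ changes only by a constant factor. Section 3.1 gives the precise assumptions. The lower bounds need the constants defining the class to be loose enough to admit two explicit examples.

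The two thresholds have different causes. A typical cross-covariance inside a group has size $p^{-1/2}$, and residual trends can imitate a covariance of size $\delta^2$. This gives $\delta^{-4}$. Beyond that point no single covariance can be trusted, but each group still leaves a trace of spectral size $\sqrt{T/p}$ in its $T\times T$ Gram matrix. Trends can imitate the whole trace once $\delta^2$ exceeds this size, which gives $T\delta^{-4}$.

Chapter 1 sets out the problem and reviews earlier work. Chapter 2 describes the procedure, and Chapter 3 states the results. All proofs are in the Appendices.

## Chapter 1. Time series Clustering

### 1.1 General settings

The observations are
$$Y_{it}=m_i(t/T)+\varepsilon_{it},\qquad i=1,\dots,p;\quad t=1,\dots,T,\tag{1.1}$$
where the $m_i$ are deterministic and $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{pt})'$ is centered and strictly stationary. Put $\Gamma_{ij}(h)=\operatorname{Cov}(\varepsilon_{i,t+h},\varepsilon_{jt})$. For a fixed integer $H\ge1$, the *affinity* of two series is
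$$W_{ij}=\sum_{|h|<H}(H-|h|)\,\Gamma_{ij}(h)^2.\tag{1.2}$$

The target is an unknown partition of $\{1,\dots,p\}$, and $i\sim j$ means that $i$ and $j$ lie in the same group. The loss $L$ of an estimated partition is the fraction of pairs $\{i,j\}$ that are wrongly joined or wrongly separated. It equals one minus the Rand index. Forming two groups by tossing coins gives $EL=1/2$, whatever the truth.

Throughout, $\bar p=p+T$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $s_k(\cdot)$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. A correlation matrix is a positive semidefinite matrix with unit diagonal.

### 1.2 Recent works on clustering high-dimensional time series

In one line of work the trend is the feature of interest. Zhang (2013) clusters by parallelism of trends, Khismatullina and Vogt (2022) by multiscale comparisons, and Feo (2021) by type of trend. Chen and Wu (2019) test parametric forms for many trends.

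In a second line the feature of interest is dependence. Hong, Gu and Whitehouse (2017) cluster a stationary vector autoregression through a sparse estimate of its transition matrix. Guðmundsson and Brownlees (2021) use a least squares estimate, and Martin et al. (2026) use the sample covariance matrix. Zhang et al. (2021) use cluster-specific factors. Minimax results are given by Bunea et al. (2020) for independent observations, and by Chevallier and Ost (2024) for a binary mean-field model that requires $T\gg p$.

The closest earlier result on trends as a nuisance concerns a single series. Wang et al. (2008) show that a rough mean can hide a change in variance, and that smoothness $1/4$ is critical there. Their device of letting a random mean imitate noise is the starting point of the lower bounds below.

#### 1.2.1 Common considerations

The guarantees in the second line of work do not allow a separate unknown trend in each series. To my knowledge, no earlier result determines the cost of such trends for clustering. The setting here also allows every cross-covariance to be far below the sampling noise $T^{-1/2}$, with no sparsity and no strong factors.

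## Chapter 2. The proposal

The tuning constants $\ell,\Lambda,\theta,c_0,C_0$ below depend only on $H$ and on the constants $\kappa,\gamma,r$ of Section 3.1.

### 2.1 Filtering the series

Let $\mathcal A y_t=\ell^{-1}\sum_{u=0}^{\ell-1}y_{t-u}$, and put $\tilde Y_{it}=(I-\mathcal A)^rY_{it}$. Take four well separated stretches of length $N=\lfloor T/8\rfloor$. For $a=1,\dots,4$, let $y_i^a$ be the $N\times H$ matrix with entries
$$\tilde Y_{i,(2a-1)N+t-h},\qquad t=1,\dots,N;\quad h=0,\dots,H-1.$$
Stack the $(y_i^a)'$ into a $pH\times N$ matrix $Y_a$. The contributions of the errors and of the trends are denoted by
$$y_i^a=x_i^a+r_i^a,\qquad Y_a=X_a+R_a.$$
Let $\tilde\Sigma$ be the covariance matrix of a column of $X_a$, with $H\times H$ blocks $\tilde\Sigma_{ij}$. The affinity of the filtered errors is $\tilde W_{ij}=\|\tilde\Sigma_{ij}\|_F^2$.

Without trends, $N^{-2}\langle y_i^1(y_i^2)',y_j^1(y_j^2)'\rangle$ is almost unbiased for $\tilde W_{ij}$. Separated stretches play the role of the de-diagonalization in Chen and Wu (2019). However, if many series share a residual trend, the sum of these estimates over a set can be biased by $p^2\delta^4$, against a signal of order $p$. This bias is concentrated in few directions of time, and both stages below exploit that fact.

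### 2.2 The proposed procedure

**First stage.** For $a=1,2$, let $\Pi_a$ be the orthogonal projection of $\mathbb R^N$ that removes the right singular vectors of $Y_a$ with singular value above $\Lambda\sqrt{\bar p}$. Put $\phi_i=\Pi_1y_i^1(y_i^2)'\Pi_2$. For a $p\times p$ correlation matrix $Z$, define
$$F(Z)=\frac1{N^2}\sum_{k=1}^N\min\Big\{s_k\Big(\sum_{i,j}Z_{ij}\phi_i\phi_j'\Big),\ \Lambda^2\bar pT\Big\}.\tag{2.1}$$
Let $\hat Z$ maximize
$$F(Z)-\frac{\gamma}{4p}\sum_{i,j}Z_{ij}\tag{2.2}$$
over correlation matrices with nonnegative entries. This is a semidefinite program, since $N^2F(Z)$ is the largest trace of a symmetric matrix dominated by both $\sum Z_{ij}\phi_i\phi_j'$ and $\Lambda^2\bar pT\,I$. A solution accurate to within $p/T$ is sufficient.

**Second stage.** Let $\psi_\lambda(B)$ be the matrix obtained from $B$ by replacing each singular value $s$ with $\lambda\sin(s/\lambda)$. For a set $S$ and a trial roughness $d>0$, define
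$$\hat s_i(S,d)=\frac1{N^2}\Big\langle y_i^3(y_i^4)',\ \psi_\lambda\Big(\sum_{j\in S\setminus\{i\}}y_j^3(y_j^4)'\Big)\Big\rangle,\qquad\lambda=\frac{\theta T}{d^2}.\tag{2.3}$$
Put $d_n^4=2^{-n}c_0T/\bar p$ and $A_n=\kappa C_0\,p\,d_n^4$. Let $n_{\max}$ be the first $n\ge0$ with $A_n<1/3$.

**Algorithm** (Cluster high-dimensional time series under trends)

1. Compute $\hat Z$, and join $i$ and $j$ by an edge when $\hat Z_{ij}>1/2$.
2. Find a partition whose number of disagreements with this graph is within a factor 4 of the minimum. The method of Charikar, Guruswami and Wirth (2005) does this in polynomial time. This is the *first-stage partition*.
3. Keep its clusters $S_1,\dots,S_{\hat K}$ of size at least $p/(2\kappa)$. If there are none, stop.
4. For $n=0,\dots,n_{\max}$, form labelling $n$ by assigning each $i$ to a $k$ that maximizes $\hat s_i(S_k,d_n)$.
5. Return the labelling with the largest $n$ that differs from every labelling $m\le n$ in at most $2A_m$ places.

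Several ingredients are borrowed. Squared inner products are a familiar affinity in subspace clustering (Lauer and Schnörr, 2009). The sine is the influence function of Andrews (1974), and Minsker (2018) applies influence functions to spectra. Step 5 is the rule of Lepski (1990). The analysis of (2.2) by Grothendieck's inequality follows Guédon and Vershynin (2016).

## Chapter 3. Theoretical results

### 3.1 Assumptions

Fix $\kappa\ge1$, $\gamma>0$ and integers $r,H\ge1$. Constants $c,C$ depend only on these. Throughout, $T$ is sufficiently large, $p\ge\log T$ and $0\le\delta\le1$.

**(A1)** For every $n$, every 1-Lipschitz function $f$ of $(\varepsilon_1,\dots,\varepsilon_n)\in\mathbb R^{pn}$ satisfies $P(|f-Ef|>x)\le2e^{-x^2/(2\kappa^2)}$ for all $x>0$.

**(A2)** The process $\{\varepsilon_t\}$ is strongly mixing, with $\alpha(k)\le\kappa p\,e^{-k/\kappa}$.

**(A3)** If $i\not\sim j$, then $\Gamma_{ij}(h)=0$ for all $h$. For each group $G$ and each $u\in\mathbb R^G$ with zero sum,
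$$\sum_{i<j\text{ in }G}W_{ij}(u_i-u_j)^2\ge\gamma\sum_{i\in G}u_i^2.\tag{3.1}$$

**(A4)** With $\nabla$ the backward difference in $t$, every trend satisfies $T^{-1}\sum_{t=r+1}^T|\nabla^rm_i(t/T)|^2\le\delta^2$.

**(A5)** The errors are jointly Gaussian, and the covariance matrix of each single series over any time window is at least $I/\kappa$. Every group has at least $p/\kappa$ members. The links are diffuse: $\sum_{j\ne i}W_{ij}^2\le\kappa/p$ for all $i$.

For Gaussian errors, (A1) amounts to a bounded spectral density matrix. Conditions (A1) and (A2) also hold, after centering, for nonlinear autoregressions $\varepsilon_t=g(\varepsilon_{t-1})+z_t$ with standard Gaussian $z_t$ and a Euclidean contraction $g$. Inequality (3.1) prevents a group from splitting into nearly uncorrelated parts.

As an example of cross-predictability, take a Gaussian VAR(1) with identity innovation covariance and boundedly many blocks $\rho\mathsf H/\sqrt n$. Here $\mathsf H$ is an $n\times n$ Hadamard matrix and $0<\rho<1$. All the conditions on the errors hold with $H=2$, although each lag-one cross-correlation in a group is only $\pm\rho/\sqrt n$.

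### 3.2 The statistics and their properties

**Proposition 1.** *Under (A1), (A3) and (A4), the constant $\ell$ can be chosen so that, for all $i$ and $a$,*
$$\sum_j|\tilde W_{ij}-W_{ij}|\le\frac\gamma8,\qquad\sum_j\tilde W_{ij}\le C,\qquad\|r_i^a\|_F^2\le C\delta^2T.$$
*Moreover, $\tilde W$ vanishes across groups and satisfies (3.1) with $\gamma/2$.*

The next result shows that $F$ estimates all the relevant sums of affinities at once. Put
$$\Delta=\frac{\sqrt{\bar p}}T+\delta^2\sqrt{\frac{\bar p}T}+\delta.$$

**Proposition 2.** *Assume (A1)–(A4) and $p\le T^2$, and let $\Lambda$ be a large enough constant. With probability at least $1-CT^{-10}$, every correlation matrix $Z$ satisfies*
$$|F(Z)-\langle\tilde W,Z\rangle|\le Cp\Delta.$$

The score (2.3) is accurate for all but a few series.

**Proposition 3.** *Assume (A1)–(A5). The constants $\theta,c_0,C_0$ can be chosen so that the following holds whenever $d>0$, $d\ge\delta$, $\bar pd^4\le c_0T$ and $p\log^2T\le c_0T^2$. For each fixed set $S$ there is a nonrandom set of at most $C_0pd^4$ indices such that every other $i$ satisfies*
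$$P\Big(\Big|\hat s_i(S,d)-\sum_{j\in S\setminus\{i\}}\tilde W_{ij}\Big|>\frac\gamma{10}\Big)\le CT^{-20}.$$
*The statement remains true if $c_0$ is decreased.*

### 3.3 Consistency of the proposed procedure in high dimension

Put $p^*=\min\{T^2,\,T\delta^{-4}\}$.

**Theorem 1.** *Assume (A1)–(A4) and $p\le T^2$. With probability at least $1-CT^{-10}$, the first-stage partition has loss $L\le C\Delta$. In particular, it is consistent when $\bar p=o(p^*)$.*

**Theorem 2.** *Assume (A1)–(A5), $\bar p\delta^4\le c_0T$ and $p\log^2T\le c_0T^2$, with $c_0$ small enough. With probability at least $1-CT^{-10}$, the Algorithm finds the correct number of groups and misassigns at most $Cp\delta^4$ series. In particular, it recovers the partition exactly when $Cp\delta^4<1$.*

### 3.4 Optimality

Let $\mathcal R$ be the minimax value of $EL$ over the models satisfying (A1)–(A5). All procedures are allowed, including randomized ones and those of unlimited computational cost. From now on, assume $\kappa\ge4H^2$ and $\gamma\le1/8$.

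**Theorem 3.** *Let $p\le T^2$ and $k=\lfloor p\delta^4/(64\cdot16^r)\rfloor$. Then*
$$\mathcal R\ge\frac k{2p}-e^{-cT}.$$
*For every procedure, some model in the class has probability of exact recovery at most $2^{-k}+e^{-cT}$.*

**Theorem 4.** *As $T\to\infty$, uniformly in $p$ and $\delta$,*
$$\mathcal R\ge\frac12-C\sqrt{\frac{p^*}p}-o(1).$$

Both bounds already hold with two groups and serially independent errors. Theorems 2–4 give the table in the Introduction, because $m$ misassigned series produce a loss of at most $2m/p$. Theorems 1 and 4 identify $p^*$ as the limit of consistent clustering, with no logarithmic gap.

**Remark 1.** Let $CT\delta^{-4}\le p\le T^3$. The proof of Theorem 4 also yields two random panels whose laws differ by $o(1)$ in total variation. One consists of *independent* white noises with trends satisfying (A4). The other has *no trends* and two well-connected groups. In this range, no preliminary check of the trends can rule out spurious clusters.

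### 3.5 Extensions

Call a trend $\beta$-Hölder if its derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.

**Corollary 1.** *Replace (A4) by the condition that all trends are $\beta$-Hölder, with $0<\beta\le r$, and keep the other assumptions. Let $p=T^{\nu+o(1)}$ with $\nu>0$.*

1. *If $\nu<\min\{4\beta,2\}$, the Algorithm is exact with probability tending to one.*
2. *If $4\beta<\nu<\min\{1+4\beta,2\}$, the minimax risk is $T^{-4\beta+o(1)}$ and the Algorithm attains it. For every procedure, the worst-case probability of exact recovery tends to zero.*
3. *If $\nu>\min\{1+4\beta,2\}$, the minimax risk tends to $1/2$.*

The critical smoothness is therefore $1/2$ for exact clustering and $1/4$ for consistent clustering.

## Conclusions

Under (A1)–(A5), individual trends impose two limits on clustering by dependence. Exact recovery stops at order $\delta^{-4}$ series, and all recovery stops at order $T\delta^{-4}$, unless the sampling limit near $T^2$ comes first. Between the two limits the best error has order $\delta^4$. The differentiable trends considered by Feo (2021) do not affect these exponents, whether they are constant, linear or nonlinear.

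Three questions remain open. The rate $\delta^4$ is proved only under (A5) and for $p\lesssim T^2/\log^2T$. The constants at the thresholds are not determined. Finally, (A1) excludes heavy-tailed errors, which the moment assumptions of Feo (2021) allow.

## Appendices

The following standard facts are used. Let $\mathcal U=\{-1,0,1\}^p$.

**(F1)** For a symmetric matrix $E$ and a correlation matrix $Z$, one has $|\langle E,Z\rangle|\le4\max_{u\in\mathcal U}|u'Eu|$. This is Grothendieck's inequality, whose constant is below 2, combined with polarization.

**(F2)** Put $f_\lambda(A)=\sum_k\min\{s_k(A),\lambda\}^2$. Mirsky's inequality for singular values gives
$$\big|\sqrt{f_\lambda(A)}-\sqrt{f_\lambda(B)}\big|\le\|A-B\|_F,\qquad|f_\lambda(A)-f_\lambda(B)|\le2\lambda\|A-B\|_*.$$

**(F3)** A Hilbert-valued Gaussian polynomial of degree $k\le3$ has norm at most $C\log^{k/2}T$ times its $L^2$ norm, with probability at least $1-T^{-20}$. This follows from hypercontractivity.

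**(F4)** For two jointly Gaussian families, the maximal correlation is at most $2\pi$ times the strong mixing coefficient (Kolmogorov and Rozanov, 1960).

By (A1), every finite array of errors has covariance at most $4\kappa^2I$. Each $X_a$ is a linear image of such an array under a map of norm at most $2^r\sqrt H$. Bounding the mean and then applying (A1), we obtain, for every fixed matrix $A$,
$$P\big(\|X_a'A\|_F>C\sqrt T\|A\|_F+C\sqrt x\,\|A\|\big)\le2e^{-x}.\tag{1}$$
For $u\in\mathbb R^p$ put $D_u=\operatorname{diag}(u)\otimes I_H$. Write $D_S$ when $u$ is the indicator of $S$.

### Proof of Propositions 1, 2 and 3

**Proof of Proposition 1.** The filter $I-\mathcal A$ is $\nabla$ composed with a filter whose coefficients have absolute sum at most $\ell$. Hence $\|r_i^a\|_F^2\le H\ell^{2r}\delta^2T$.

The coefficients of $(I-\mathcal A)^r-I$ have Euclidean norm at most $2^r/\sqrt\ell$. Let $\Sigma$ be the analogue of $\tilde\Sigma$ for the unfiltered errors, so that $W_{ij}=\|\Sigma_{ij}\|_F^2$. The covariance bound gives $\|\Sigma\|+\|\tilde\Sigma\|\le C$ and $\|\tilde\Sigma-\Sigma\|\le C/\sqrt\ell$, with $C$ independent of $\ell$. By the Cauchy–Schwarz inequality,
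$$\sum_j|\tilde W_{ij}-W_{ij}|\le H\|\tilde\Sigma-\Sigma\|\,\|\tilde\Sigma+\Sigma\|\le\gamma/8$$
for large $\ell$. Similarly $\sum_j\tilde W_{ij}\le H\|\tilde\Sigma\|^2$.

Replacing $W$ by $\tilde W$ changes the left side of (3.1) by at most $(\gamma/4)\|u\|^2$. Filtering preserves the absence of correlation across groups. □

**Proof of Proposition 2.** Put $b_i=x_i^1(x_i^2)'$ and $B_u=\sum_iu_ib_i=X_1'D_uX_2$.

*Step 1: the errors alone.* By (A1) and a net argument, $\|X_a\|\le C_1\sqrt{\bar p}$ with probability at least $1-e^{-\bar p}$. Let $\bar X_a$ be the Frobenius projection of $X_a$ onto this convex set.

For $u\in\mathcal U$, the matrix $\bar X_1'D_u\bar X_2$ is a $C\sqrt{\bar p}$-Lipschitz function of the errors, in Frobenius norm. Outside an event of probability $2e^{-\bar p}$ it equals $B_u$ for all $u$. Its first two moments therefore differ from those of $B_u$ by $O(e^{-cT})$. Davydov's covariance inequality and (A2) give
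$$\|EB_u\|_F=O(e^{-cT}),\qquad E\|B_u\|_F^2=N^2u'\tilde Wu+O(e^{-cT})\le CpT^2.$$

By (A1), the norm $\|\bar X_1'D_u\bar X_2\|_F$ has variance at most $C\bar p$. It lies within $C\sqrt{p\bar p}$ of its mean with probability at least $1-2e^{-12p}$. Since $p\ge\log T$, a union bound shows that, with probability at least $1-CT^{-10}$,
$$\max_{u\in\mathcal U}\big|\,\|B_u\|_F^2-N^2u'\tilde Wu\,\big|\le CpT\sqrt{\bar p}.\tag{2}$$

Next let $q=\lceil p/T\rceil$. The $N\times N$ matrices $M$ of rank at most $q$ and unit Frobenius norm have a $1/4$-net of size $e^{CqT}\le e^{C\bar p}$. The same concentration bound gives $\langle M,B_u\rangle\le C\bar p$ for all $M$ in the net and all $u\in\mathcal U$, with probability at least $1-Ce^{-\bar p}$. The difference between any such $M$ and a nearest net point is a sum of two matrices of rank at most $q$ and norm at most $1/4$. So the bound extends to all $M$, with twice the constant.

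Splitting an orthogonal projection $P$ into pieces of rank at most $q$ gives $\|PB_u\|_F^2\le C\bar p^2\lceil\operatorname{rank}P/q\rceil$, and likewise for $B_uP$. Treating $p\le T$ and $p>T$ separately, we get
$$\|PB_u\|_F^2+\|B_uP\|_F^2\le C(\bar pT\operatorname{rank}P+p^2)\quad\text{for all }P\text{ and all }u\in\mathcal U.\tag{3}$$

*Step 2: the criterion without trends.* Write $Z=VV'$, where $V$ has unit rows $V_i$. For $N\times N$ matrices $A_1,\dots,A_p$ put $[A]=\sum_iV_i\otimes A_i$. Then $[A][A]'=\sum Z_{ij}A_iA_j'$. The triangle inequality and (F1) give
$$\|[A]\|_*\le\sum_i\|A_i\|_*,\qquad\|[A]\|_F\le2\max_{u\in\mathcal U}\Big\|\sum_iu_iA_i\Big\|_F.\tag{4}$$
With $\lambda=\Lambda\sqrt{\bar pT}$ we have $N^2F(Z)=f_\lambda([\phi])$.

By (3) and (4), for large $\Lambda$,
$$0\le\|[b]\|_F^2-f_\lambda([b])=\max_P\big(\|P[b]\|_F^2-\lambda^2\operatorname{rank}P\big)\le Cp^2.$$
Together with (2) and (F1), this yields
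$$|f_\lambda([b])-N^2\langle\tilde W,Z\rangle|\le CpT\sqrt{\bar p}.\tag{5}$$

*Step 3: the trends.* Take $\Lambda\ge2C_1$, and recall that $\|R_a\|_F^2\le C\delta^2pT$. Weyl's inequality and the triangle inequality give
$$\operatorname{rank}(I-\Pi_a)\le C\delta^2pT/\bar p,\qquad\|R_a\Pi_a\|\le C\sqrt{\bar p}.\tag{6}$$
Write $\phi_i=b_i+e_i+w_i$, where $w_i=\Pi_1r_i^1(r_i^2)'\Pi_2$. By (4), $\|[w]\|_*\le C\delta^2pT$. Also
$$\sum_iu_ie_i=(\Pi_1B_u\Pi_2-B_u)+\Pi_1X_1'D_uR_2\Pi_2+\Pi_1R_1'D_uX_2\Pi_2.$$
By (3) and (6), the first term has Frobenius norm at most $C(\delta T\sqrt p+p)$.

For the second term, let $U$ collect the left singular vectors of $R_2$ with singular value above $\sqrt{\bar p}$. This nonrandom matrix has at most $C\delta^2pT/\bar p$ columns, and $R^\flat=(I-UU')R_2$ has norm at most $\sqrt{\bar p}$. Apply (1) with $x=12p$ to $D_uR^\flat$ and to $D_uU$. With probability at least $1-CT^{-10}$, for all $u\in\mathcal U$,
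$$\|X_1'D_uR_2\Pi_2\|_F\le\|X_1'D_uR^\flat\|_F+\|X_1'D_uU\|_F\|R_2\Pi_2\|\le C(\delta T\sqrt p+\sqrt{p\bar p}).$$
The third term is symmetric. Thus $\|[e]\|_F\le C(\delta T\sqrt p+\sqrt{p\bar p})$ by (4).

All these stacked matrices have $N$ rows, so $f_\lambda\le N\lambda^2$ on them. We also have the sharper bounds $f_\lambda([b])\le CpT^2$, by (5), and $\|[e]\|_F\le CT\sqrt p$. Now (F2) gives
$$|f_\lambda([\phi])-f_\lambda([b])|\le CT\sqrt p\,\|[e]\|_F+2\lambda\|[w]\|_*\le CpT^2\Delta.$$
Combining this with (5) proves the result. □

**Proof of Proposition 3.** By (A2) and (F4), the canonical correlations between the errors entering one stretch and those entering earlier stretches are $O(e^{-cT})$. There are at most $pT$ of them. The Gaussian formula for mutual information and Pinsker's inequality show that the four stretches may be treated as independent, at a cost $O(e^{-cT})$ in total variation.

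All bounds below hold with probability $1-O(T^{-20})$. The constants $C$ do not depend on $\theta\le1$ or on $c_0\le\theta^4$. Note that $d\le\theta$.

*Step 1: the exceptional series.* Let $c_{ik}\in\mathbb R^{pH}$ be the covariance between the column of filtered errors at time $t+k$ and $\varepsilon_{it}$. The covariance bound implies $\sum_{i,k}c_{ik}c_{ik}'\preceq CI$. Define
$$v_i=\frac1T\sum_{a=3,4}\ \sum_{k\in\mathbb Z}\|c_{ik}'D_SR_a\|^2.$$
Then $\sum_iv_i\le Cd^2p$. Call $i$ exceptional if $v_i>\theta^2/d^2$. There are at most $C_0pd^4$ such indices, with $C_0=C/\theta^2$.

Fix any other $i$, and put $v=1+v_i$ and $D=D_{S\setminus\{i\}}$. Since $v_i\le\min\{\theta^2/d^2,Cd^2p\}$,
$$v\le2\theta^2/d^2,\qquad v\le C\sqrt p.\tag{7}$$

*Step 2: regression on series $i$.* For $a=3,4$, let $\xi_a$ be the whitened vector of the unfiltered errors of series $i$ that enter stretch $a$. It is standard Gaussian, of dimension $N+O(1)$. Put $\xi=(\xi_3,\xi_4)$ and
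$$M_a=E[X_a\mid\xi_a],\qquad X_a^\perp=X_a-M_a.$$
The matrices $x_i^a$ and $M_a$ are linear images of $\xi_a$ under maps of bounded norm, so their Frobenius norms are at most $C\sqrt T$. The matrix $X_a^\perp$ is independent of $\xi$. It is Gaussian with bounded covariance, so it satisfies (1).

The argument of $\psi_\lambda$ in (2.3) is $B=B^\perp+E_0+E_1$, where
$$B^\perp=(X_3^\perp+R_3)'D(X_4^\perp+R_4),$$
$$E_0=M_3'DM_4+M_3'DX_4^\perp+(X_3^\perp)'DM_4,\qquad E_1=M_3'DR_4+R_3'DM_4.$$
Applying (1) conditionally gives $\|E_0\|_F\le CT$ and $\|B^\perp-R_3'DR_4\|_F\le CT\sqrt p$. Since $\|R_3'DR_4\|_*\le Cd^2pT$, (F2) gives
$$f_\lambda(B^\perp)\le C(pT^2+\lambda d^2pT)\le CpT^2.\tag{8}$$

The column of $M_a$ at time $s$ is $\sum_tc_{i,s-t}\zeta_t$. By (A5), $\zeta$ is the image of $\xi_a$ under a map of bounded norm. Hence the linear map $\xi_3\mapsto M_3'D_SR_4$ has Hilbert–Schmidt norm at most $CT\sqrt v$. By Young's inequality, its operator norm is at most
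$$C\sum_k\|c_{ik}'D_SR_4\|\le C\sqrt{Tv}\,\log T.$$
Here the terms with $|k|>\log^2T$ are negligible by (A2) and (F4), and the others are bounded by the Cauchy–Schwarz inequality.

Passing from $D_S$ to $D$ removes at most the term $x_i^3(r_i^4)'$, which obeys the same bounds. The other half of $E_1$ is symmetric. So $\xi\mapsto E_1$ has Hilbert–Schmidt norm at most $CT\sqrt v$, and Gaussian concentration gives
$$\|E_0+E_1\|_F\le CT\sqrt v.\tag{9}$$

*Step 3: expansion of the sine.* Write $\check A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. As the sine is odd, this dilation takes $\psi_\lambda(A)$ to $\Psi(A)=\lambda\sin(\check A/\lambda)$. Put $U_s=\exp(\mathrm is\check B^\perp/\lambda)$. Duhamel's formula gives
$$\Psi(B)=\Psi(B^\perp)+\operatorname{Re}\int_0^1U_s(\check E_0+\check E_1)U_{1-s}\,ds+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le\frac{\|E_0+E_1\|^2}{2\lambda}.\tag{10}$$

Fix a lag $h$. Let $x,\rho$ be column $h$ of $x_i^3,r_i^3$, placed in the first half of $\mathbb R^{2N}$. Let $z,\tau$ be column $h$ of $x_i^4,r_i^4$, placed in the second half. Then $N^2\hat s_i(S,d)$ is the sum over $h$ of $(x+\rho)'\Psi(B)(z+\tau)$. We have $\|x\|,\|z\|\le C\sqrt T$ and $\|\rho\|,\|\tau\|\le Cd\sqrt T$. We treat the terms of (10) in turn.

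*(a) The remainder.* By (7) and (9), it contributes at most $CT^3v/\lambda\le C\theta T^2$.

*(b) The term $\Psi=\Psi(B^\perp)$.* This matrix is independent of $x$ and $z$, which are independent of each other. It satisfies $\|\Psi\|\le\lambda$ and, by (8), $\|\Psi\|_F\le CT\sqrt p$. Therefore
$$|\rho'\Psi\tau|\le C\theta T^2,\qquad|x'\Psi z|\le CT\sqrt p\log T.$$
Since $\|\Psi\|^2\le C\lambda T\sqrt p$, each mixed term is at most
$$Cd\sqrt{T\log T}\,\|\Psi\|\le C\big(\theta T^2\cdot T\sqrt p\log T\big)^{1/2}.$$
The total is at most $C(\theta+\sqrt{c_0})T^2$.

*(c) The integral paired with $\rho$ or $\tau$.* By (7) and (9), these terms are at most $CdT^2\sqrt v\le C\theta T^2$.

*(d) The integral with $E_1$, paired with $x$ and $z$.* Given $B^\perp$, this is a cubic form in $\xi$. Since the $U_s$ are unitary, its coefficient tensor has Hilbert–Schmidt norm at most $CT\sqrt v$. Its third-order Hermite part has $L^2$ norm of at most that order. Its linear part consists of three partial traces of the tensor, each of norm at most $C\sqrt T\cdot T\sqrt v$. By (F3) and (7), the form is at most
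$$CT^{3/2}\sqrt{v\log T}\le Cc_0^{1/4}T^2.$$

*(e) The integral with $E_0$, paired with $x$ and $z$.* Let $Q=\min\{(\check B^\perp/\lambda)^2,I\}$, defined spectrally. By (8), $\operatorname{tr}Q\le Cpd^4/\theta^2\le Cc_0T/\theta^2$. Gaussian concentration gives, for all $|s|\le1$,
$$\|(U_s-I)x\|^2\le4x'Qx\le C(\operatorname{tr}Q+\log T),$$
and likewise for $z$. Replacing $U_s$ and $U_{1-s}$ by $I$ thus costs at most $C(\sqrt{c_0}/\theta+o(1))T^2$.

Viewing $x$ and $z$ again in $\mathbb R^N$, what remains is
$$(M_3x)'D(M_4z)+(M_3x)'DX_4^\perp z+(X_3^\perp x)'D(M_4z).\tag{11}$$
Given $\xi$, the last two terms are centered Gaussian with standard deviation $O(T^{3/2})$.

The vector $M_3x$ has mean $N\tilde\sigma_h$, where $\tilde\sigma_h$ is column $(i,h)$ of $\tilde\Sigma$. Write $M_3=\sum_m\xi_{3,m}M^{(m)}$ and $x=A\xi_3$. Wick's formula gives
$$E\|M_3x-N\tilde\sigma_h\|^2\le2\sum_m\|M^{(m)}A\|_F^2\le CT.$$
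The same holds for $M_4z$. By (F3), expression (11) equals $N^2\tilde\sigma_h'D\tilde\sigma_h+O(T^{3/2}\log T)$.

Finally, $\sum_h\tilde\sigma_h'D\tilde\sigma_h=\sum_{j\in S\setminus\{i\}}\tilde W_{ij}$. The error of the score is therefore at most $C(\theta+c_0^{1/4}+\sqrt{c_0}/\theta)+o(1)$. Choosing first $\theta$ and then $c_0$ makes this smaller than $\gamma/10$. □

### Proof of Theorems 1, 2, 3 and 4

**Proof of Theorem 1.** Let $Z^*_{ij}=\mathbf 1\{i\sim j\}$. For a feasible $Z=VV'$, put
$$a_{\rm in}=\sum_{i\sim j}(1-Z_{ij}),\qquad a_{\rm out}=\sum_{i\not\sim j}Z_{ij}.$$
Apply (3.1) for $\tilde W$ to the columns of $V$, centered within each group. This gives
$$\langle\tilde W,Z^*-Z\rangle=\sum_{i<j}\tilde W_{ij}\|V_i-V_j\|^2\ge\frac\gamma2\sum_G\frac1{|G|}\sum_{i,j\in G}(1-Z_{ij})\ge\frac{\gamma}{2p}a_{\rm in}.$$
Compare (2.2) at $\hat Z$ and at $Z^*$, using Proposition 2. For $Z=\hat Z$ we obtain
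$$\frac\gamma{2p}a_{\rm in}+\frac\gamma{4p}(a_{\rm out}-a_{\rm in})\le Cp\Delta.$$
Hence $\sum_{i,j}|\hat Z_{ij}-Z^*_{ij}|=a_{\rm in}+a_{\rm out}\le Cp^2\Delta$.

The graph of Step 1 therefore disagrees with the truth on at most $Cp^2\Delta$ pairs. By the triangle inequality, the partition of Step 2 disagrees with the truth on at most five times as many. □

**Proof of Theorem 2.** By Theorem 1, the first-stage loss is at most $\epsilon$, where $\epsilon$ can be made as small as desired by decreasing $c_0$.

Each group $G$ has at least $p/\kappa$ members, so one of them lies in at most $\kappa\epsilon p$ wrongly decided pairs. The cluster $S_G$ of that member satisfies $|S_G\triangle G|\le\kappa\epsilon p$. For small $\epsilon$ these clusters are distinct, and the remaining clusters together have at most $\kappa^2\epsilon p$ members. Step 3 thus keeps exactly the $S_G$.

For $i\in G$, apply (3.1) to the centered indicator of $i$. This gives $\sum_{j\ne i}W_{ij}\ge\gamma/2$. By (A5), any $\kappa\epsilon p$ of these terms sum to at most $\kappa\sqrt\epsilon$. Using Proposition 1, for any other group $G_1$,
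$$\sum_{j\in S_G\setminus\{i\}}\tilde W_{ij}-\sum_{j\in S_{G_1}\setminus\{i\}}\tilde W_{ij}\ge\frac\gamma2-\frac\gamma8-2\kappa\sqrt\epsilon\ge\frac\gamma4.$$

As in Proposition 3, treat the stretches as independent, and condition on the first two. Apply that proposition to the at most $\kappa$ sets $S_G$ and to the $O(\log T)$ values $d_n\ge\delta$. With probability at least $1-CT^{-10}$, each such labelling $n$ has at most $A_n$ errors.

Let $n_*$ be the largest $n\le n_{\max}$ with $d_n\ge\delta$. Labelling $n_*$ passes the test of Step 5. The returned labelling therefore has at most $3A_{n_*}$ errors. If $n_*=n_{\max}$, this number is below one. Otherwise $d_{n_*}^4<2\delta^4$, and the number is at most $6\kappa C_0p\delta^4$. □

The next two proofs draw the model at random. If the drawn model violates the assumptions with probability $\epsilon$, conditioning on the assumptions changes Bayes risks and probabilities by at most $\epsilon$. A vector $\mu_i$ of trend values satisfies (A4) whenever $\|\mu_i\|^2\le4^{-r}\delta^2T$.

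**Proof of Theorem 3.** Assume $k\ge1$, since otherwise there is nothing to prove, and put $\eta=\sqrt{k/p}$. Let $\mathsf H$ be the leading $p\times p$ block of a Sylvester–Hadamard matrix. It is symmetric with entries $\pm1$, and each leading $j\times j$ block has norm at most $\sqrt{2j}$.

Split $\{k+1,\dots,p\}$ into two fixed, nearly equal cores, labelled $+1$ and $-1$. Give the first $k$ series independent uniform labels. For the resulting labelling $\sigma$, let the errors be independent over time and Gaussian, with covariance
$$\Sigma^\sigma_{ij}=2\cdot\mathbf 1\{i=j\}+\frac{\mathsf H_{ij}}{\sqrt{2p}}\mathbf 1\{\sigma_i=\sigma_j\}.$$
The eigenvalues of $\Sigma^\sigma$ lie in $[1,3]$. Both groups have at least $p/4$ members, and $W_{ij}=H/(2p)$ for distinct members of a group. Hence (A1)–(A3) and (A5) hold.

Write $\Sigma^\sigma=\Sigma^0+K^\sigma$, where $K^\sigma$ contains the Hadamard terms in the first $k$ rows or columns. Then $\Sigma^0$ does not depend on $\sigma$, and
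$$K^\sigma=\begin{pmatrix}K^\sigma_{11}&E_\sigma'A'\\AE_\sigma&0\end{pmatrix},\qquad\|K^\sigma_{11}\|\le\eta.$$
Here $A$ is a fixed $(p-k)\times2k$ matrix. Its columns are the first $k$ columns of $\mathsf H/\sqrt{2p}$, restricted to one core or the other. The matrix $E_\sigma$ selects $k$ of these columns, so $\|E_\sigma\|=1$.

Since $2|w'AE_\sigma u|\le\eta\|u\|^2+\|A'w\|^2/\eta$, we have
$$\pm K^\sigma\preceq Q:=\begin{pmatrix}2\eta I_k&0\\0&AA'/\eta\end{pmatrix}.$$
The diagonal entries of $AA'$ equal $\eta^2/2$. Thus $Q-K^\sigma$ is a covariance matrix with diagonal entries at most $4\eta$.

Draw the trend values at the $T$ dates independently from $N(0,Q-K^\sigma)$. With probability at least $1-e^{-cT}$, every $\mu_i$ satisfies $\|\mu_i\|^2\le8\eta T\le4^{-r}\delta^2T$.

The observed vectors are now independent $N(0,\Sigma^0+Q)$, whatever $\sigma$ is. So the data are independent of the $k$ random labels, and exact recovery has probability at most $2^{-k}$. Each of the $k(p-k)$ pairs joining a randomly labelled series to a core is decided wrongly with probability $1/2$. This gives $EL\ge k/(2p)$. □

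**Proof of Theorem 4.** We may assume $p\ge T$, since otherwise the bound is trivial.

*Step 1: the errors.* Draw independent uniform labels $\sigma_i=\pm1$ and loadings $g_i\sim N(0,I_p)$. These are parameters of the model. Let $F^+$ and $F^-$ be independent $p\times T$ standard Gaussian matrices, with columns $F_t^\pm$. With independent standard normal $z_{it}$, put
$$\varepsilon_{it}=p^{-1/2}g_i'F_t^{\sigma_i}+z_{it}.$$

We check that the assumptions hold with probability tending to one. The errors are independent over time. Their covariance matrix has eigenvalues in $[1,6]$, by the standard norm bound for Gaussian matrices. Each group has $p/2+o(p)$ members.

Within a group, $W_{ij}=H(g_i'g_j)^2/p^2$ for $i\ne j$. Given $g_i$, the variables $g_i'g_j/\|g_i\|$ are independent standard normal. A fourth-moment bound and a union bound therefore give, uniformly in $i$,
$$\sum_{j\ne i}W_{ij}=H/2+o(1),\qquad\sum_{j\ne i}W_{ij}^2\le4H^2/p.$$

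Put $\Theta_{ij}=(g_i'g_j)^2/p^2-1/p$ for $i\neq j$, and $\Theta_{ii}=0$. These entries are $O(1/p)$ in $L^4$, and
$$p^2E[\Theta_{12}\Theta_{23}\mid g_1,g_3]=\Big(\frac{\|g_1\|^2}p-1\Big)\Big(\frac{\|g_3\|^2}p-1\Big)+\frac{2(g_1'g_3)^2}{p^2}.$$
Hence $E[\Theta_{12}\Theta_{23}\Theta_{34}\Theta_{41}]=O(p^{-6})$. There are $O(p^3)$ index tuples with a repetition, so $E\operatorname{tr}\Theta^4=O(1/p)$. Thus $\|\Theta\|\to0$ in probability, and (3.1) holds with constant $H/2-o(1)\ge\gamma$.

Put $\Omega^\pm=(F^\pm)'F^\pm/p-I_T$. Condition on $F^\pm$ and the labels, and integrate out the loadings. The error *series* are then independent, and series $i$ has law
$$N(0,\,2I_T+\Omega^{\sigma_i}).\tag{12}$$

Let $\hat e_{ij}=1$ if a procedure joins $i$ and $j$, and $\hat e_{ij}=-1$ otherwise. Then $1-2L$ is the average over pairs of $\hat e_{ij}\sigma_i\sigma_j$. It suffices to bound $E[\hat e_{ij}\sigma_i\sigma_j]$.

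*Step 2: the limit $T^2$.* Take zero trends and reveal $\Omega^\pm$. The labels are then independent a posteriori. Hence $E[\hat e_{ij}\sigma_i\sigma_j]\le E[\mathrm{TV}^2]$, where $\mathrm{TV}$ is the total variation distance between the two laws (12).

Both covariance matrices are at least $I$, so Pinsker's inequality gives $\mathrm{TV}^2\le C\|\Omega^+-\Omega^-\|_F^2$. Since $E\|\Omega^\pm\|_F^2=T(T+1)/p$,
$$\mathcal R\ge\tfrac12-CT^2/p-o(1).$$
This settles the cases $p^*=T^2$ and $p>T^3$.

*Step 3: the limit $T\delta^{-4}$.* Let $p\le T^3$, and put $b=4^{-r-1}\delta^2$ and $J=1+\lfloor pb^2/(64T)\rfloor$. Let $(\sigma^a,\Omega^{a,+},\Omega^{a,-})$, $a=1,\dots,J$, be independent copies of $(\sigma,\Omega^+,\Omega^-)$. The first copy is the one that drives the errors. The others will be planted in the trends. Put
$$\Xi_i=\sum_{a=2}^J\Omega^{a,\sigma_i^a}.$$

The matrix $p\,\Xi_i$ is a centered Wishart matrix with $(J-1)p$ degrees of freedom. The standard bounds on Gaussian singular values give
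$$\|\Xi_i\|\le8\sqrt{(J-1)T/p}\le b\quad\text{for all }i,$$
with probability at least $1-2pe^{-T/2}$. On this event, draw the trends independently as $\mu_i\sim N(0,bI+\Xi_i)$. Otherwise set them to zero.

The trends are independent of the errors, so given the parameters we have a model of the form (1.1). With probability $1-o(1)$, all trends satisfy $\|\mu_i\|^2\le4bT$, and hence (A4).

Condition on all $J$ copies. On the event above, (12) shows that the observed series are independent, with laws
$$N\Big(0,\ (2+b)I+\sum_{a=1}^J\Omega^{a,\sigma_i^a}\Big).\tag{13}$$
Consider the experiment in which (13) is always used, with the covariance replaced by its positive part if necessary. It is within $o(1)$ of ours in total variation, and it is symmetric in the $J$ copies. In that experiment,
$$E[\hat e_{ij}\sigma_i^1\sigma_j^1]=E\Big[\hat e_{ij}\,\frac1J\sum_{a=1}^J\sigma_i^a\sigma_j^a\Big]\le J^{-1/2}\le C\sqrt{\frac T{p\delta^4}}.$$
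This proves the theorem.

For Remark 1, take independent $N(0,2-b)$ errors and trends $\mu_i\sim N(0,bI+\Omega^{\sigma_i})$. If $p\ge64T/b^2$, these trends are well defined and satisfy (A4) with probability $1-o(1)$. The observed series then have exactly the conditional law (12) of the trendless model of Step 1. □

**Proof of Corollary 1.** A $\beta$-Hölder trend satisfies (A4) with $\delta=2^rT^{-\beta}$. The upper bounds in parts 1 and 2 follow from Theorem 2, and guessing gives the upper bound in part 3.

For the lower bounds, use the preceding constructions with $\delta=T^{-\beta}/\log T$. The trend values $\mu_{it}$ are conditionally centered Gaussian with variance at most $\delta^2$. For any fixed $c>0$, they are all at most $cT^{-\beta}$ in absolute value, with probability $1-O(T^{-10})$.

Let $\chi$ be a smooth function supported in $(-1/2,1/2)$ with $\chi(0)=1$, and put $m_i(x)=\sum_t\mu_{it}\chi(Tx-t)$. For small $c$, these trends are $\beta$-Hölder and take the required values. The bounds of Theorems 3 and 4 therefore apply, with an additional error $O(T^{-10})$. □
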